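\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{A Short Proof of Non-Convergence and Limit Cycles in the Adam Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Non-Convergence and Limit Cycles in Adam}
\institute{}
\maketitle

\begin{abstract}
The Adam optimizer can fail to find the minimum of a parabola. By a theorem of Bock and Wei{\ss}, it converges locally under a bound on the hyperparameters, but for small $\varepsilon$ it has solutions that approach a 2-cycle of the algorithm without bias correction. Their argument uses computer algebra, the implicit function theorem and numerical evidence for the stability of the cycle. We give a short proof that needs none of these. A symmetry yields the cycle in closed form, and a single contraction argument yields both the solutions that approach it and local convergence. The proof applies whether or not the cycle is stable, has no exceptional curvature, and covers every $\varepsilon$ for which a 2-cycle exists.
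\end{abstract}

\section{Introduction}

The Adam optimizer of Kingma and Ba \cite{KB} is a standard tool for training neural networks, yet with a constant learning rate it need not converge even for $f(w)=\frac12cw^2$. Belotto da Silva and Gazeau \cite{SG} found a 2-cycle for $\beta_1=0$. Bock and Wei{\ss} proved local convergence under a bound on the hyperparameters \cite{BWlocal,BWlong}. In \cite[Theorem 2]{BW} they added that, for general $\beta_1,\beta_2$ and all $c$ except one value $\hat c$, some solutions of Adam with bias correction converge to a 2-cycle of Adam without it.

The argument in \cite{BW} finds the cycle for $\varepsilon=0$ with Maple and continues it to small $\varepsilon>0$ by the implicit function theorem. Stability is read from plots of the eigenvalues, and a disturbance theorem, stated without proof, handles the bias correction. This last step requires a stable cycle, whereas the plots indicate instability for the usual $\beta_1,\beta_2$. Local convergence is quoted from \cite{BWlocal}.

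The cycle itself has since been obtained by hand. Fong and Yang \cite{FY} and Kyo \cite{Kyo} write it down for the variant with $\varepsilon$ outside the square root, and our Step 1 is the same calculation. Itin \cite{Itin} studies symmetric 2-cycles of related momentum methods, and Loh et al.\ \cite{Loh} show that RMSProp has 2-cycles exactly beyond its stability threshold. These results on cycles concern iterations without bias correction. For the passage to the corrected iteration we know of no argument other than that of \cite{BW}.

Our observation is that this passage requires no information on the eigenvalues at the cycle. The bias correction decays exponentially, so we may look for a solution that approaches the cycle like $\rho^t$, and we may choose $\rho$ to avoid the moduli of the eigenvalues, whatever they are. The classical summation method of Perron \cite{Perron} (see also \cite{Coffman}) then produces the solution. We carry it out in full, using only Banach's fixed point theorem. Applied at the minimum, the same lemma gives local convergence.

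Section 2 fixes the algorithm and the meaning of a solution. Section 3 contains the entire proof. Section 4 adds two results on solutions starting at time zero, which the proof does not use, and Section 5 concludes.

{\em Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, unless another norm is specified, and $D$ for the Jacobian. A 2-cycle consists of two distinct points that are exchanged by a map. It is linearly stable if the Jacobian of the second iterate at these points has spectral radius less than 1.

\section{Outline of the Proof}
\subsection{Definition of the Algorithm}

Algorithm \ref{alg} is the variant of Adam used in \cite{BW}, written for $f(w)=\frac12cw^2$.

\begin{algorithm}
\caption{Adam for $f(w)=\frac12cw^2$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\alpha,c,\varepsilon>0$, \ $\beta_1,\beta_2\in(0,1)$, \ $w_0\in\R$
\STATE $m_0=v_0=0$
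\FOR{$t=0,1,2,\dots$}
\STATE $m_{t+1}=\beta_1m_t+(1-\beta_1)cw_t$
\STATE $v_{t+1}=\beta_2v_t+(1-\beta_2)c^2w_t^2$
\STATE $w_{t+1}=w_t-\alpha a_t\,m_{t+1}/\sqrt{v_{t+1}+\varepsilon}$, \ where $a_t=\sqrt{1-\beta_2^{t+1}}\big/(1-\beta_1^{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With the state $x=(m,v,w)\in X=\R\times[0,\infty)\times\R$, lines 3--5 define a dynamical system
\begin{equation}\label{eq:system}
x_{t+1}=G(x_t,a_t).
\end{equation}
The map $G$ is smooth on the open set $v>-\varepsilon$, and $\bar T=G(\cdot,1)$ is Adam without bias correction. Since $1-\beta_2^{t+1}\le a_t\le1+\beta_1^{t+1}/(1-\beta_1)$, we have
\begin{equation}\label{eq:decay}
a_t=1+O(\beta^t),\qquad \beta=\max\{\beta_1,\beta_2\}.
\end{equation}
We abbreviate
\[
q=\frac{1-\beta_1}{1+\beta_1},\qquad \kappa=\frac{\alpha cq}{2}.
\]
The hypothesis for local convergence in \cite{BWlocal,BW} is $\alpha c(1-\beta_1)/\sqrt\varepsilon<2(1+\beta_1)$, that is, $\varepsilon>\kappa^2$.

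A \emph{solution} is a sequence $(x_t)_{t\ge t_0}$ in $X$ that satisfies \eqref{eq:system}, with any initial time $t_0\geq0$ and any initial state. This is how we read the word in \cite[Theorem 2]{BW}, because the argument given there is local in the same two respects. It concerns states near the cycle, where $m$ and $v$ are not zero, and its estimates make the bias correction small only for large $t$. We return to $t_0=0$ and to line 1 of the algorithm in Section 4.

\subsection{Steps of the Proof}

\begin{enumerate}
\item We find a 2-cycle of $\bar T$ from the symmetry of the parabola.
\item We show that any fixed point of a $C^1$ map is the limit of some solution of an exponentially decaying perturbation of that map.
\item We apply this to $\bar T^2$ at the cycle.
\item We apply it to $\bar T$ at the minimum.
\end{enumerate}

\section{Existence of 2-Limit-Cycles and Convergence to Them}

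Step 1: The reflection $S(m,v,w)=(-m,v,-w)$ commutes with $G(\cdot,a)$. Hence $x$ and $Sx$ form a 2-cycle whenever $\bar T(x)=Sx$ and $w\ne0$. The three components of this equation say
\[
m=-qcw,\qquad v=c^2w^2,\qquad \sqrt{v+\varepsilon}=\kappa .
\]
So for every $\varepsilon<\kappa^2$ we have the 2-cycle
\begin{equation}\label{eq:cycle}
\tilde x_1=\Bigl(-q\sqrt{\kappa^2-\varepsilon},\ \kappa^2-\varepsilon,\ \tfrac1c\sqrt{\kappa^2-\varepsilon}\Bigr),\qquad \tilde x_2=S\tilde x_1 .
\end{equation}
At $\varepsilon=0$ it is the cycle computed in \cite{BW}, and being continuous in $\varepsilon$ it is also the continuation considered there.

\medskip
Step 2: The following lemma makes no assumption on the eigenvalues.

\begin{lemma}\label{lem}
Let $H(y,b)\in\R^n$ be $C^1$ near $(y_\star,b_\star)\in\R^n\times\R^l$ with $H(y_\star,b_\star)=y_\star$, and let $b_k=b_\star+O(\beta^k)$ with $0<\beta<1$. Let $P$ be the spectral projection of $A=D_yH(y_\star,b_\star)$ for the eigenvalues in the open unit disc. Then for every sufficiently small $r>0$ there are $\rho\in(0,1)$ and $\delta>0$ such that, for all large $N$ and all $\zeta\in\R^n$ with $|\zeta|\le\delta$, the recursion $y_{k+1}=H(y_k,b_k)$, $k\ge N$, has a solution with
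\[
|y_k-y_\star|\le r\rho^{k-N}\qquad\text{and}\qquad P(y_N-y_\star)=P\zeta .
\]
In particular, if $P=I$, the estimate holds whenever $|y_N-y_\star|\le\delta$.
\end{lemma}

\begin{proof}
Assume $y_\star=0$. Choose $\rho\in(\beta,1)$ larger than the spectral radius of $AP$. On the range of $I-P$ the matrix $A$ has an inverse of spectral radius at most 1. We may therefore define
\[
K_j=\begin{cases}A^jP,& j\ge0,\\ -A^j(I-P),& j<0,\end{cases}
\qquad\text{and}\qquad
M=\sum_{j\in\Z}\rho^{-j-1}|K_j|<\infty .
\]
Note that $K_{j+1}-AK_j$ is $I$ for $j=-1$ and $0$ otherwise.

Put $R_k(y)=H(y,b_k)-Ay$. As $H$ is $C^1$, for small $r$ and all large $k$ the map $R_k$ has Lipschitz constant at most $1/(2M)$ on $|y|\le r$, and $|R_k(0)|\le C\rho^k$ with a constant $C$. On the complete metric space of sequences $(y_k)_{k\ge N}$ with $\norm y=\sup_k\rho^{N-k}|y_k|\le r$, define
\[
(\Phi y)_k=K_{k-N}\zeta+\sum_{i\ge N}K_{k-1-i}R_i(y_i).
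\]
By the definition of $M$, the linear map $g\mapsto(\sum_{i\ge N}K_{k-1-i}g_i)_k$ has norm at most $M$. So $\Phi$ has Lipschitz constant at most $1/2$, and $\norm{\Phi0}\le M(\delta+C\rho^N)\le r/2$ for $\delta=r/(4M)$ and large $N$. Thus $\Phi$ is a contraction of the space into itself. Its fixed point satisfies $y_{k+1}-Ay_k=R_k(y_k)$, which is the recursion, and $Py_N=P\zeta$, because $PK_j=0$ for $j<0$. \qed
\end{proof}

Step 3: Let $\tilde x_i=(\tilde m_i,\tilde v_i,\tilde w_i)$, $i=1,2$, be the cycle \eqref{eq:cycle} or any other 2-cycle of $\bar T$ in $X$. Then $\tilde w_1\ne\tilde w_2$, since otherwise lines 5, 3 and 4 of the algorithm give in turn $\tilde m_i=0$, $\tilde w_i=0$ and $\tilde v_i=0$. Line 4 now shows that $\tilde v_1,\tilde v_2>0$. We apply Lemma \ref{lem} to two steps of Adam:
\[
H\bigl(y,(a,a')\bigr)=G(G(y,a),a'),\qquad b_k=(a_{2k},a_{2k+1}),
\]
with $y_\star=\tilde x_1$, $b_\star=(1,1)$ and $r<\tilde v_1$. Then $x_{2k}=y_k$ and $x_{2k+1}=G(y_k,a_{2k})$ define a solution in $X$, and $x_{2k}\to\tilde x_1$, $x_{2k+1}\to\tilde x_2$ exponentially. If the cycle is linearly stable, then $P=I$, and $x_{2N}$ may be any point within distance $\delta$ of $\tilde x_1$.

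\medskip
Step 4: At the origin, the Jacobian of $\bar T$ multiplies $v$ by $\beta_2$ and acts on $(m,w)$ by
\begin{equation}\label{eq:jacobian}
\begin{pmatrix}\beta_1&(1-\beta_1)c\\ -\alpha\beta_1/\sqrt\varepsilon\ &\ 1-\alpha c(1-\beta_1)/\sqrt\varepsilon\end{pmatrix},
\end{equation}
as in \cite{BWlocal,BWlong}. This matrix has determinant $\beta_1$ and trace $\tau=(1+\beta_1)(1-2\kappa/\sqrt\varepsilon)$. Let $\varepsilon>\kappa^2$, so that $|\tau|<1+\beta_1$. Non-real eigenvalues have modulus $\sqrt{\beta_1}$, and a real eigenvalue with $|\lambda|\ge1$ would give $|\tau|=|\lambda|+\beta_1/|\lambda|\ge1+\beta_1$. Hence Lemma \ref{lem} applies to $H=G$, $y_\star=0$, $b_k=a_k$ with $P=I$. Fix a large $N$. The first $N$ steps of Adam are continuous and fix the origin, so $|x_N|\le\delta$ for all small $x_0$, and then $x_t\to0$ exponentially.

\medskip
Together, the four steps prove the theorem of \cite{BW} in the following form.

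\begin{theorem}\label{thm}
Let $\alpha,c,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$. Adam with bias correction, applied to $f(w)=\frac12cw^2$, has the following properties.
\begin{enumerate}
\item[(a)] If $\varepsilon>\kappa^2$, it is locally convergent: every solution with $x_0$ close enough to the origin tends to the origin exponentially.
\item[(b)] If $\varepsilon<\kappa^2$, Adam without bias correction has the 2-cycle \eqref{eq:cycle}. For this and each of its other 2-cycles, stable or not, there are solutions of Adam with bias correction that converge to the cycle exponentially. Hence Adam does not converge globally.
\end{enumerate}
The solutions in (b) can be started at any sufficiently large even time. For a linearly stable cycle, their initial states fill a neighbourhood of $\tilde x_1$.
\end{theorem}

\begin{remark}
The condition in (b), which replaces ``$\varepsilon$ sufficiently small'' in \cite{BW}, cannot be weakened. For any 2-cycle put $d=\tilde w_1-\tilde w_2\ne0$ and $s_i=\sqrt{\tilde v_i+\varepsilon}>\sqrt\varepsilon$. Line 3 gives $\tilde m_2-\tilde m_1=qcd$, and line 5 gives $\alpha(\tilde m_2-\tilde m_1)=(s_1+s_2)d$. Thus $2\kappa=s_1+s_2>2\sqrt\varepsilon$.
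\end{remark}

\section{Complements: Solutions Starting at Time Zero}

Non-convergence does not depend on a late start. The next argument is the invariant cone argument for saddle points. Compare \cite{Lee} for the null set statement in the case of gradient descent, and \cite{Loh} for cones in the case of RMSProp.

\begin{proposition}\label{prop:ae}
Let $0<\varepsilon<\kappa^2$. For Lebesgue almost every initial state $x_0\in X$ at time $0$, the sequence $(w_t)$ has no limit.
\end{proposition}

\begin{proof}
If $w_t\to w$, then $m_t\to cw$ and $v_t\to c^2w^2$, and line 5 forces $w=0$. So $x_t\to0$. In \eqref{eq:jacobian} we now have $\tau<-(1+\beta_1)$, so $A=D\bar T(0)$ has the distinct eigenvalues $\lambda<-1$, $\beta_1/\lambda$ and $\beta_2$. Use the maximum norm in an eigenbasis, ordered in this way. There is a ball $B$ about $0$ on which
\[
|D_xG(\cdot,a_t)-A|\le\min\{|\lambda|-1,\,1-\beta\}\qquad\text{for all large }t .
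\]
For large $N$, let $E_N$ be the Borel set of states at time $N$ whose solutions stay in $B$ and tend to $0$. Let $d_t$ be the difference of two such solutions. If the first coordinate of $d_t$ has modulus $|d_t|$, then that of $d_{t+1}$ has modulus at least $|d_t|$, while the other two have modulus at most $|d_t|$. The property therefore persists, and $|d_t|$ never decreases again. As $d_t\to0$, this is possible only for $d_t=0$.

So $E_N$ meets each line parallel to the first axis at most once, and is a null set by Fubini's theorem. A step of Adam is a triangular update of the moments followed by a shear, with Jacobian determinant $\beta_1\beta_2\neq0$. Hence $\{x_0:x_N\in E_N\}$ is a null set too. The union of these sets over $N$ contains every $x_0$ with $x_t\to0$. \qed
\end{proof}

For small momentum the cycle is also reached from the initialization $m_0=v_0=0$. The reason is that the oscillation found in \cite{SG} is an exact solution of the corrected algorithm.

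\begin{proposition}\label{prop:zero}
Fix $\alpha$, $c$ and $\beta_2$. If $\beta_1$, $\varepsilon$ and $|w_0-\alpha/2|$ are small enough, then Algorithm \ref{alg} converges to the cycle \eqref{eq:cycle}.
\end{proposition}

\begin{proof}
The sequence $y_t=S^tx_t$ satisfies $y_{t+1}=SG(y_t,a_t)$, and $\tilde x_1$ is a fixed point of $S\bar T$. First let $\beta_1=\varepsilon=0$ and $w_0=\alpha/2$. Induction gives $y_t=(-\kappa,(1-\beta_2^t)\kappa^2,\alpha/2)$ for $t\ge1$, so $y_t\to\tilde x_1$. The Jacobian of $S\bar T$ at $\tilde x_1$ has a zero $m$-column, and its $(v,w)$-block is
\[
\begin{pmatrix}\beta_2&2(1-\beta_2)c\kappa\\ -\beta_2/(c\kappa)\ &2\beta_2-1\end{pmatrix}.
\]
The determinant is $\beta_2$ and the trace has modulus $|3\beta_2-1|<1+\beta_2$. As in Step 4, the spectral radius is less than 1. In a suitable norm there are thus a closed ball $B$ about $\tilde x_1$ and $L<1$ such that $SG(\cdot,a)$ is an $L$-contraction of $B$ into itself for all $(a,\beta_1,\varepsilon)$ near $(1,0,0)$.

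Choose $N$ so that $y_N$ is interior to $B$ and all $a_t$ with $t\ge N$ are this close to 1, uniformly for $\beta_1\le1/2$. By continuity, $y_N$ and $\tilde x_1$ remain in $B$ under small changes of $(\beta_1,\varepsilon,w_0)$. Then $|y_{t+1}-\tilde x_1|\le L|y_t-\tilde x_1|+O(\beta^t)$ for $t\ge N$, so $y_t\to\tilde x_1$. \qed
\end{proof}

\section{Conclusion and Discussion}

Theorem \ref{thm} rests on three scalar equations, one contraction, and the trace and determinant of a $2\times2$ matrix. Its proof never computes the Jacobian at the cycle. This removes the computer algebra, the exceptional value $\hat c$ and the restriction to stable cycles at the same time. The only property of the bias correction that it uses is \eqref{eq:decay}, and Step 3 works in the same way for cycles of any period.

Convergence to a cycle from the prescribed start $t_0=0$, $m_0=v_0=0$ is a different question, which the local argument of \cite{BW} does not address. Proposition \ref{prop:zero} answers it for small $\beta_1$ and $\varepsilon$. We do not claim it for all hyperparameters, and we would not expect it when the cycle has two unstable directions, since only $w_0$ is free. What holds from time zero for all hyperparameters with $\varepsilon<\kappa^2$ is Proposition \ref{prop:ae}: almost no solution converges.

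\begin{thebibliography}{13}

\bibitem{SG}
Belotto da Silva, A., Gazeau, M.: A general system of differential equations to model first order adaptive algorithms. arXiv:1810.13108 (2018)

\bibitem{BWlocal}
Bock, S., Wei{\ss}, M.: A proof of local convergence for the Adam optimizer. In: International Joint Conference on Neural Networks (2019)

\bibitem{BW}
Bock, S., Wei{\ss}, M.: Non-convergence and limit cycles in the Adam optimizer. In: International Conference on Artificial Neural Networks, pp. 232--243. Springer (2019). arXiv:2210.02070

\bibitem{BWlong}
Bock, S., Wei{\ss}, M.: Local convergence of adaptive gradient descent optimizers. arXiv:2102.09804 (2021)

\bibitem{Coffman}
Coffman, C.V.: Asymptotic behavior of solutions of ordinary difference equations. Trans. Amer. Math. Soc. \textbf{110}, 22--51 (1964)

\bibitem{FY}
Fong, Y., Yang, H.: Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638 (2026)

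\bibitem{Itin}
Itin, A.: Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability. arXiv:2610.27321 (2026)

\bibitem{KB}
Kingma, D.P., Ba, J.: Adam: a method for stochastic optimization. arXiv:1412.6980 (2014)

\bibitem{Kyo}
Kyo, L.: A self-generated floor on Adam's $\varepsilon$: evidence from power-law matrix sensing. arXiv:2611.01868 (2026)

\bibitem{Lee}
Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: Conference on Learning Theory, pp. 1246--1257 (2016)

\bibitem{Loh}
Loh, K., Mireles James, J.D., Tao, M., Xu, Z.: The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078 (2026)

\bibitem{Perron}
Perron, O.: \"Uber Stabilit\"at und asymptotisches Verhalten der L\"osungen eines Systems endlicher Differenzengleichungen. J. Reine Angew. Math. \textbf{161}, 41--64 (1929)

\end{thebibliography}

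\end{document}
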